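# A Short Proof of Uniqueness for Compressive Point Sampling with a Dictionary Ensemble

Claude

*Autonomous unpublished manuscript*

In this paper we give a short, self-contained proof of the uniqueness theorem of Miandji, Hajisharif and Unger for point-sampled light fields. The theorem concerns a noiseless data point that is sparse under every dictionary of an ensemble. It guarantees unique recovery, with a stated probability, under a mutual coherence condition and a lower bound on the number of samples. We show that no probabilistic argument is needed. When the coherence inequality is strict, recovery is unique for every admissible set of samples, and the bound on the number of samples can be dropped. The published statement also permits equality. In that case we prove that the true coefficients remain minimizers, and we show by example that the uniqueness claim is false. Finally, we derive the published probability bound for any fixed pair of dictionaries and supports, without the coherence condition, by counting dimensions.

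CCS Concepts: • **Computing methodologies → Image compression**; • **Mathematics of computing → Probability and statistics**

Additional Key Words and Phrases: light fields, compressed sensing, dictionary ensembles, mutual coherence

## 1 INTRODUCTION

A light field is expensive to capture in full, so it is natural to ask when a few point samples determine it. Miandji et al. [2019] study this question for an Aggregate Multidimensional Dictionary Ensemble (AMDE), a finite collection of learned orthonormal dictionaries. The decoder solves one sparse recovery problem per dictionary and keeps the sparsest answer. Their Theorem 1 gives conditions under which this procedure is exact.

The published analysis has two stages. The first invokes a coherence condition [Donoho and Elad 2003; Gribonval and Nielsen 2003] to obtain one solution in each dictionary. The second compares different dictionaries, and it is here that a probability of failure enters. A similar division appears in blind compressed sensing [Gleichman and Eldar 2011], where a signal is sparse in one unknown basis from a finite list and the sensing matrix is required to preserve ranks across pairs of bases. A probabilistic analysis of ensembles was also given in [Miandji and Unger 2016]. We cite that work from memory, and we have not had access to the supplementary document containing the proof of [Miandji et al. 2019].

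The probability in the theorem coincides with a known bound for randomly sampled rows of an orthonormal matrix to have full rank. It is the limiting case of the lower tail in [Tropp 2011, Lemma 3.4]; see also [Ipsen and Wentworth 2014]. That route requires a matrix Chernoff inequality and a comparison between sampling with and without replacement. A more elementary route follows the rank as the samples arrive. This idea comes from random sampling in matroids and polymatroids [Călinescu et al. 2009; Chandrasekaran et al. 2025; Karger 1998], and Hariri [2026, Lemma 8] uses it for rows drawn according to their leverage scores. With either route, the proof still has two stages.

Our observation is that the first stage already proves the theorem. The data point is assumed to be sparse under *all* the dictionaries. Each dictionary therefore recovers it separately, and the solutions cannot disagree. What remains is one classical inequality, which we prove in full.

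The paper contains the following results:

- A deterministic proof of the theorem, with success probability one and no separate condition on the number of samples, when the coherence inequality is strict (Section 2.2).
- A treatment of the equality case. Optimality always holds, and uniqueness holds if some representation has fewer nonzero entries than the sparsity bound. Otherwise the published claim can fail (Sections 2.2 and 2.3).
- A short proof of the published probability bound for a fixed pair of dictionaries and supports when coherence is not assumed (Section 3). This part adapts the known rank argument, and the main proof does not use it.

### Notations

Bold lower-case and upper-case letters stand for vectors and matrices. We write $\mathbf{A}_{.,I}$ for the columns of $\mathbf{A}$ with indices in $I$, and $\mathbf{A}_{\Lambda,.}$ for its rows with indices in $\Lambda$. The identity matrix is $\mathbf{I}$, the Euclidean norm is $\|\mathbf{x}\|_2$, and $\|\mathbf{x}\|_0$ counts the nonzero entries of $\mathbf{x}$. We use the convention $1/0=\infty$.

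## 2 COMPRESSIVE POINT SAMPLING

Let $\mathbf{p}\in\mathbb{R}^m$ be a vectorized data point of size $m_1\times\dots\times m_n$, where $m=\prod_j m_j$. An AMDE is a set

$$\boldsymbol{\Psi}=\left\{\mathbf{U}^{(n,k)}\otimes\dots\otimes\mathbf{U}^{(1,k)}\right\}_{k=1}^{CK}$$

of $CK$ orthogonal $m\times m$ matrices. The coefficient vector of $\mathbf{p}$ in a dictionary $\mathbf{A}\in\boldsymbol{\Psi}$ is $\mathbf{x}^{\mathbf{A}}=\mathbf{A}^T\mathbf{p}$. We say that $\mathbf{p}$ is at most $\tau$-sparse under $\mathbf{A}$ if $\|\mathbf{x}^{\mathbf{A}}\|_0\le\tau$.

**Definition 1.** *For a set $\Lambda=\{k_1,\dots,k_s\}$ of $s$ distinct indices, the point sampling matrix is $\boldsymbol{\Phi}=\mathbf{I}_{\Lambda,.}$. It is a spike ensemble if $k_1,\dots,k_s$ are drawn uniformly without replacement from $\{1,\dots,m\}$.*

Given the samples $\mathbf{y}=\boldsymbol{\Phi}\mathbf{p}$, the decoder solves, for each $\mathbf{A}\in\boldsymbol{\Psi}$,

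$$\min_{\mathbf{z}}\|\mathbf{z}\|_0\quad\text{s.t.}\quad\boldsymbol{\Phi}\mathbf{A}\mathbf{z}=\mathbf{y}. \tag{1}$$

This is problem (18) of [Miandji et al. 2019] with zero error tolerance. Exact recovery has to be read in this way, since their theorem places no condition on the tolerance and a large one would make $\mathbf{z}=\mathbf{0}$ optimal.

**Definition 2.** *A global minimizer is a pair $(\mathbf{A},\mathbf{z})$ that satisfies the constraint in (1) and has the smallest $\|\mathbf{z}\|_0$ among all such pairs. Recovery is unique if every global minimizer satisfies $\mathbf{A}\mathbf{z}=\mathbf{p}$.*

Unique recovery gives $\mathbf{z}=\mathbf{x}^{\mathbf{A}}$, so both the support and the values are correct. The label of the dictionary need not be unique, because two dictionaries may represent $\mathbf{p}$ equally sparsely.

### 2.1 Uniqueness Analysis

**Definition 3.** *A matrix $\mathbf{G}$ with nonzero columns $\mathbf{g}^{(1)},\dots,\mathbf{g}^{(m)}$ has mutual coherence*

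$$\mu(\mathbf{G})=\max_{i\ne j}\frac{|\langle\mathbf{g}^{(i)},\mathbf{g}^{(j)}\rangle|}{\|\mathbf{g}^{(i)}\|_2\,\|\mathbf{g}^{(j)}\|_2}.$$

Theorem 1 of [Miandji et al. 2019] assumes that $\mathbf{p}$ is at most $\tau$-sparse under every dictionary, and that

$$\tau\le\frac12\left(1+\frac{1}{\mu(\boldsymbol{\Phi}\mathbf{A})}\right)\qquad\text{for all }\mathbf{A}\in\boldsymbol{\Psi}. \tag{2}$$

As the definition of $\mu$ requires, the columns of $\boldsymbol{\Phi}\mathbf{A}$ are nonzero. For two dictionaries $\mathbf{A}\neq\mathbf{B}$, let $I$ and $J$ be the supports of $\mathbf{x}^{\mathbf{A}}$ and $\mathbf{x}^{\mathbf{B}}$, and let $r$ be the rank of $[\mathbf{A}_{.,I},\mathbf{B}_{.,J}]$. Let $\alpha$ be the largest squared row norm of an orthonormal basis for the range of this matrix, maximized over the pairs. The published conclusion is that, if $s\ge m\alpha\log r$, the sparsest of the $CK$ solutions is the unique global minimizer with probability at least

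$$1-r\,(0.3679)^{s/(m\alpha)}. \tag{3}$$

We prove the following deterministic statement.

**Theorem 1.** *Let $\mathbf{p}$ be at most $\tau$-sparse under every dictionary in $\boldsymbol{\Psi}$, and let $\Lambda$ be any index set for which (2) holds.*

*(a) For every $\mathbf{A}\in\boldsymbol{\Psi}$, the vector $\mathbf{x}^{\mathbf{A}}$ solves (1). Hence a sparsest vector among the $\mathbf{x}^{\mathbf{A}}$ gives a global minimizer, and recovery is unique whenever (1) has only one solution in each dictionary.*

*(b) If (2) is strict for $\mathbf{A}$, then $\mathbf{x}^{\mathbf{A}}$ is the only solution of (1) in that dictionary. Hence recovery is unique if (2) is strict for all $\mathbf{A}$.*

*(c) Whether or not (2) is strict, recovery is unique if $\|\mathbf{x}^{\mathbf{B}}\|_0<\tau$ for some $\mathbf{B}\in\boldsymbol{\Psi}$.*

Miandji et al. use (2) to guarantee a single solution in each dictionary. Part (a) shows that this property alone implies their conclusion, and part (b) supplies the property. Since no admissible $\Lambda$ fails, the success probability given these hypotheses is one, which is at least (3). This holds for all $CK$ dictionaries at once, and the condition $s\ge m\alpha\log r$ is not needed.

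### 2.2 Proof of Theorem 1

Fix $\mathbf{A}\in\boldsymbol{\Psi}$. Write $\mu=\mu(\boldsymbol{\Phi}\mathbf{A})$, and let $\mathbf{g}^{(j)}$ be the columns of $\boldsymbol{\Phi}\mathbf{A}$. The vector $\mathbf{x}^{\mathbf{A}}$ is feasible for (1). If $\mathbf{z}$ is any other feasible vector, then $\mathbf{h}=\mathbf{z}-\mathbf{x}^{\mathbf{A}}$ is nonzero and $\sum_j\mathbf{h}_j\mathbf{g}^{(j)}=\mathbf{0}$.

Choose $i$ to maximize $|\mathbf{h}_i|\,\|\mathbf{g}^{(i)}\|_2$, and take the inner product with $\mathbf{g}^{(i)}$:

$$0<|\mathbf{h}_i|\,\|\mathbf{g}^{(i)}\|_2^2=\Big|\sum_{j\ne i}\mathbf{h}_j\langle\mathbf{g}^{(i)},\mathbf{g}^{(j)}\rangle\Big|\le(\|\mathbf{h}\|_0-1)\,\mu\,|\mathbf{h}_i|\,\|\mathbf{g}^{(i)}\|_2^2 .$$

Thus $\|\mathbf{h}\|_0\ge1+1/\mu$, and by (2),

$$\|\mathbf{z}\|_0\ \ge\ \|\mathbf{h}\|_0-\|\mathbf{x}^{\mathbf{A}}\|_0\ \ge\ 1+\frac1\mu-\tau\ \ge\ \tau\ \ge\ \|\mathbf{x}^{\mathbf{A}}\|_0. \tag{4}$$

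So $\mathbf{x}^{\mathbf{A}}$ solves (1). As $\mathbf{A}\mathbf{x}^{\mathbf{A}}=\mathbf{p}$ for every $\mathbf{A}$, this proves (a). If (2) is strict, so is the third inequality in (4), which proves (b). In case (c), (4) gives $\|\mathbf{z}\|_0\ge\tau>\|\mathbf{x}^{\mathbf{B}}\|_0$, so $(\mathbf{A},\mathbf{z})$ is not a global minimizer. ∎

**Remark 1.** *The bound $\|\mathbf{h}\|_0\ge1+1/\mu$ is the classical one of [Donoho and Elad 2003; Gribonval and Nielsen 2003]. The proof uses no property of point sampling, so it covers any sensing matrix satisfying (2), including separable ones. In (b), the coherence condition can be replaced by any condition that forces nonzero null vectors of $\boldsymbol{\Phi}\mathbf{A}$ to have more than $2\tau$ nonzero entries.*

### 2.3 The Equality Case

Theorem 1 gives uniqueness except when (2) is an equality for some dictionary and $\mathbf{p}$ has exactly $\tau$ nonzero coefficients in every dictionary. The published statement includes this case, but it is false there.

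Take $m_1=\dots=m_n=2$, so that $m=2^n$, and let

$$\mathbf{H}=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad\mathbf{A}=\mathbf{H}^{\otimes n},\qquad\boldsymbol{\Psi}=\{\mathbf{A},-\mathbf{A}\}.$$

Let $\mathbf{p}$ be a column of $\mathbf{A}$, and let $\tau=1$ and $n=2s$. Since $\mu\le1$, condition (2) holds for every $\Lambda$. Here $r=1$ and $\alpha=1/m$. The condition on $s$ is therefore vacuous, and (3) equals $1-0.3679^s$.

For a fixed $\Lambda$, however, the $2^{2s}$ columns produce at most $2^s$ different sample vectors, because all their entries are $\pm m^{-1/2}$. Any decoder is thus correct on at most a fraction $2^{-s}$ of the columns. Averaging over $\Lambda$, some column is recovered with probability at most $2^{-s}$. This is smaller than (3) for every $s\ge1$, so no rule for breaking ties can repair the claim.

The failure is not confined to $\tau=1$. In the same ensemble, take $n=2$, $s=3$, $\tau=2$ and $\mathbf{p}=(1,1,0,0)^T$. Every $\Lambda$ gives $\mu=1/3$, so (2) holds with equality. Moreover $r=2$ and $\alpha=1/2$, so $s\ge m\alpha\log r$ and (3) exceeds $0.55$. With probability $1/2$, one of the first two entries is not sampled. Negating that entry gives another 2-sparse data point with the same samples, and by Theorem 1(a) both give global minimizers.

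## 3 THE PROBABILITY BOUND WITHOUT COHERENCE

The simulations in [Miandji et al. 2019] evaluate (3) for given supports while setting (2) aside. In that setting, (3) bounds the probability that the samples distinguish all data points built from those supports. We include a proof, so that this use of the theorem is also covered. It is the rank argument credited in Section 1, adapted to the spike ensemble.

**Proposition 1.** *Fix dictionaries $\mathbf{A},\mathbf{B}$ and index sets $I,J$. Let $W$ be the range of $[\mathbf{A}_{.,I},\mathbf{B}_{.,J}]$, with dimension $r\ge1$. Suppose that an orthonormal basis of $W$ has squared row norms at most $\alpha$. Then a spike ensemble $\boldsymbol{\Phi}$ is injective on $W$ with probability at least*

$$1-r\left(1-\frac1{m\alpha}\right)^{s}\ \ge\ 1-r\,(0.3679)^{s/(m\alpha)}. \tag{5}$$

*On this event, if $\mathbf{u}$ and $\mathbf{v}$ are supported in $I$ and $J$ and $\boldsymbol{\Phi}\mathbf{A}\mathbf{u}=\boldsymbol{\Phi}\mathbf{B}\mathbf{v}$, then $\mathbf{A}\mathbf{u}=\mathbf{B}\mathbf{v}$.*

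*Proof.* All orthonormal bases of $W$ have the same row norms, since they differ by an orthogonal factor on the right. Their squared row norms sum to $r$, so $m\alpha\ge1$. Let $V_t$ consist of the vectors in $W$ that vanish at $k_1,\dots,k_t$, and put $d_t=\dim V_t$.

Condition on $k_1,\dots,k_t$, where $t<s$. An orthonormal basis of $V_t$ extends to one of $W$, so its squared row norms are at most $\alpha$. They sum to $d_t$, so at least $d_t/\alpha$ rows are nonzero, and none of these rows has been sampled. The index $k_{t+1}$ therefore hits one of them with probability at least $d_t/(m\alpha)$, in which case the dimension drops by one. Hence

$$\mathbb{E}\,d_{t+1}\le\left(1-\frac1{m\alpha}\right)\mathbb{E}\,d_t,\qquad\text{and so}\qquad\Pr(d_s\ge1)\le\mathbb{E}\,d_s\le r\left(1-\frac1{m\alpha}\right)^s .$$

Injectivity on $W$ means $d_s=0$. The inequality in (5) follows from $1-x\le e^{-x}$ and $e^{-1}<0.3679$. The last claim holds because $\mathbf{A}\mathbf{u}-\mathbf{B}\mathbf{v}\in W$. ∎

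**Remark 2.** *Proposition 1 concerns one pair of dictionaries and supports, chosen before sampling. To treat several pairs together, one adds the failure probabilities. Theorem 1 incurs no such loss.*

## 4 CONCLUSIONS AND FUTURE WORK

For a noiseless data point that is sparse under every dictionary of an ensemble, uniqueness follows from the single chain of inequalities (4) once the coherence condition is strict. No comparison between dictionaries and no concentration inequality is required. With equality, the true coefficients are still optimal, but uniqueness can fail, so the published condition should be read as a strict inequality.

The proof also shows how strong the assumption of sparsity under every dictionary is. A trained ensemble is meant to make each data point sparse under one of its dictionaries. In that model the comparison between dictionaries is needed, as in [Gleichman and Eldar 2011]. Applying Proposition 1 to all competing supports is one way to carry it out, and finding sharp sample counts for trained ensembles is left for future work.
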